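# Coincidence of Change Point Estimates from Overlapping Windows in Panel Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that the least squares estimator of a common change point returns *exactly the same date* on two overlapping windows of length $n$. Such repetitions have been used to declare breaks in financial panels. The errors are Gaussian, independent over time and correlated across the $p$ series. When there is no change, we give a necessary and sufficient condition on the covariance matrix for this probability to vanish. The condition fails for a single series and for large panels with one dominant factor. For uncorrelated series we determine the order of the probability for all $p$. It is $(\log n)^{-(p-1)}$ in fixed dimension, and polynomial with an explicit exponent in high dimension. When there is a break, we obtain its limit. The usual signal-to-noise condition does not make the two estimates agree, and the missing factor is the squared logarithm of the localization error.

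## 1 Introduction

Methods for a single change point are often applied to long records by sliding a window along the data. A window always produces an estimate, whether or not it contains a break, so one needs a rule for deciding which estimates to keep.

Bhattacharjee, Banerjee and Michailidis (2019, Section 5) use a very simple rule in their study of stock returns. They compute the least squares estimate on 60 overlapping windows and keep every date that is returned at least twice. The rule needs no threshold and no variance estimate. It also looks safe, since two unrelated estimates spread over a window of length $n$ would agree with probability of order $1/n$. Their theory concerns one window and does not cover the rule. We therefore ask:

> *How likely is it that two overlapping windows return the same date, when there is no break and when there is one?*

**Literature review:** Rates and limit laws for the least squares estimator of a common break were obtained by Bai (2010) and, under temporal and cross-sectional dependence, by Bhattacharjee et al. (2019). Wang and Shao (2023) treat weaker signals with a U-statistic. Sun, Karmakar and Michailidis (2026) also generate candidates from overlapping windows, but prune them with an information criterion. When the localization error diverges, rates and weak limits cannot decide whether two estimates are equal. We know of no earlier study of that event.

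The closest results are in probability. Cator (2012) showed that two imperfectly correlated Brownian motions never share a local maximum, because planar Brownian motion has no two-sided cone points of angle less than $\pi$ (Le Gall, 1992). Our reduction to a wedge is a quantitative form of his observation. Exit times of random walks from a fixed cone are treated by Denisov and Wachtel (2015). The convex hull of a walk in $\mathbb R^p$ has on average an order of $(\log n)^{p-1}$ vertices (Baxter, 1961; Kabluchko, Vysotsky and Zaporozhets, 2017), and the same power appears below. The use of Cameron–Martin shifts for moving boundaries appears in Aurzada and Dereich (2013).

**Key contributions:** We characterize the covariance matrices for which false repetitions disappear (Theorem 2.1). For uncorrelated series we find their probability up to constants, uniformly in the dimension (Theorem 2.2). We also find the limiting probability of a repetition at a true break (Theorem 2.3). In this problem the angle of the wedge is random and depends on $n$, and its sides are curved. Fixed-cone asymptotics therefore do not suffice, and we derive uniform estimates from log-concavity.

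Section 2 states the results and Section 3 returns to the rule. Section 4 describes the criterion near a candidate date, and Section 5 contains the proofs.

### 1.1 Modeling Framework

Fix a trimming fraction $c^*\in(0,1/2)$ and a shift $\delta\in(0,1-2c^*)$, and let $n$ be such that $\delta n$ is an integer. We observe
$$X_t=\mu_1I(t\le k_0)+\mu_2I(t>k_0)+\Sigma^{1/2}\eta_t,\qquad 1\le t\le(1+\delta)n,$$
where the $\eta_t$ are i.i.d. $\mathcal N(0,I_p)$. The matrix $\Sigma$ has eigenvalues $\sigma_1\ge\dots\ge\sigma_p>0$. The quantities $p$, $\Sigma$, $k_0$ and $\Delta=\mu_1-\mu_2$ may depend on $n$. This is the Gaussian, serially independent case of the model of Bhattacharjee et al. (2019).

Put $a_1=0$ and $a_2=\delta n$. Window $i$ is $(a_i,a_i+n]$, and its candidate dates form the set $\mathcal T_i=\{s\in\mathbb Z:c^*n<s-a_i<(1-c^*)n\}$. Its least squares estimator is
$$\hat k_i=\arg\min_{s\in\mathcal T_i}\ \min_{\theta_1,\theta_2\in\mathbb R^p}\Big[\sum_{a_i<t\le s}\|X_t-\theta_1\|^2+\sum_{s<t\le a_i+n}\|X_t-\theta_2\|^2\Big],$$
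which is almost surely unique. Our object is
$$P_n=P(\hat k_1=\hat k_2).$$
Unless stated otherwise, the constants $c,C>0$, the constants implicit in $\asymp$, and the meaning of "large $n$" depend only on $\delta$ and $c^*$.

## 2 The coincidence probability and its asymptotic properties

Suppose first that there is no break. Cross-sectional dependence then enters through
$$\kappa=\frac{(\sigma_2^2+\dots+\sigma_p^2)^{1/2}}{\sigma_1}.$$

**Theorem 2.1.** *Suppose $\Delta=0$. For any sequence of dimensions and covariance matrices,*
$$P_n\to0\quad\text{if and only if}\quad\kappa\log n\to\infty .$$
*Moreover, $P_n\ge c\,n^{-\kappa}$ whenever $\kappa\le1$ and $n$ is large.*

For a single series $\kappa=0$, so $P_n$ stays bounded away from zero. To describe the decay for $p\ge2$ uncorrelated series, let
$$\alpha(z)=\frac{\arctan e^{-z}}{\arctan e^{z}},\qquad \zeta_*=\operatorname{artanh}(1-\delta),\qquad q=\min(p,\log n),$$
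$$\Lambda=\min_{z\ge\zeta_*}\big\{\alpha(z)\log n+(p-1)\log\cosh(z-\zeta_*)\big\}.$$
The minimizer is unique, and we denote it by $z_*$.

**Theorem 2.2.** *Suppose $\Delta=0$ and $\Sigma=I_p$. Uniformly in $p\ge2$ and large $n$,*
$$P_n\asymp q^{-1/2}\,(1+q^2/p)^{1+\alpha(z_*)}\,e^{-\Lambda}.$$
*In particular:*

*(a) If $p$ is fixed, then $P_n\asymp(\log n)^{-(p-1)}$, with constants that also depend on $p$.*

*(b) If $p/\log n\to b\in(0,\infty)$, then $-\log P_n/\log n\to\min_{z\ge\zeta_*}\{\alpha(z)+b\log\cosh(z-\zeta_*)\}$.*

*(c) If $p\ge(\log n)^2$, then*
$$P_n\asymp\frac{n^{-\alpha_*}}{\sqrt{\log n}},\qquad \alpha_*=\frac{\arccos(1-\delta)}{\pi-\arccos(1-\delta)}.$$

**Remark 2.1.** We have $\Lambda\le\alpha_*\log n$ and $\alpha_*<1$. Thus $P_n$ exceeds the naive value $1/n$ by a power of $n$ in every dimension.

### 2.1 Coincidence in the presence of a break

We use the following assumptions. The last is the signal-to-noise condition of Bhattacharjee et al. (2019).

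**(A1)** $k_0/n\to\tau\in(\delta+c^*,1-c^*)$.

**(A2)** $\sigma_1/\sigma_p$ is bounded.

**(SNR)** $\mathrm{SNR}_n:=n\|\Delta\|^2/(p\sigma_1)\to\infty$.

The scale of the localization error is $m=\Delta'\Sigma\Delta/\|\Delta\|^4$. Let $\mathcal Z\sim\mathcal N(0,I_p)$, let $\Pi_\Delta^\perp$ be the projection orthogonal to $\Sigma^{1/2}\Delta$, and define
$$\nu=\frac{\delta}{\tau(\tau-\delta)}+\frac{\delta}{(1-\tau)(1+\delta-\tau)},\qquad
\Phi_n=\sqrt{\frac\nu n}\,\frac{\|\Pi_\Delta^\perp\Sigma\mathcal Z\|}{\sqrt{\Delta'\Sigma\Delta}},\qquad
b_n=\frac{\log(m\vee1)}{\sqrt{\mathrm{SNR}_n}}.$$

**Theorem 2.3.** *Suppose (A1), (A2) and (SNR) hold. Then $\hat k_i-k_0=O_P(m)$ for $i=1,2$, and*
$$P_n=E\big[(m\vee1)^{-\Phi_n/\pi}\big]+o(1).$$
*In particular, $P_n\to1$ if $p=1$. For $p\ge2$:*

*(a) If $b_n\to0$, then $P_n\to1$.*

*(b) If $b_n\to\infty$, then $P_n\to0$.*

*(c) If $b_n\to b\in(0,\infty)$, then $P_n$ stays away from $0$ and $1$. If also $\Sigma=I_p$ and $p\to\infty$, then $P_n\to\exp(-b\sqrt\nu/\pi)$.*

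The bound $O_P(m)$ is the rate in Theorem 2.1 of Bhattacharjee et al. (2019). The assertions about $P_n$ are new.

**Discussion of Theorems 2.1–2.3.** Near a date $k$, each criterion behaves like a random walk projected on that window's estimated direction of change. The two windows share the walk, but their directions differ by an angle $\phi$. Both select $k$ when the walk, run forwards and backwards from $k$, stays in a wedge of opening $\pi-\phi$. Over $N$ steps on each side this has probability of order $N^{-\pi/(\pi-\phi)}$. Summing over $N$ dates gives $N^{-\phi/(\pi-\phi)}$.

Without a break, $N$ is of order $n$. In fixed dimension, agreement comes from the rare event that $\phi$ is of order $1/\log n$. In high dimension, $\cos\phi$ concentrates at the correlation of the two CUSUM statistics, whose largest value is $1-\delta$. With a break, $N$ is of order $m$ and $\phi$ is distributed approximately as $\Phi_n$.

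**Remark 2.2.** The failures exhibited here are also failures within the moving average model of Bhattacharjee et al. (2019), which contains ours. We do not prove the positive statements for serially dependent or non-Gaussian errors.

### 2.2 Illustrative Examples

**Example 2.1 (Weak cross-sectional dependence).** If $p\ge2$ and (A2) holds, then $\kappa$ is bounded away from zero. False repetitions have vanishing probability.

**Example 2.2 (One common factor).** Let $\Sigma=(1-\rho)I_p+\rho\mathbf 1\mathbf 1'$, with $\rho\in(0,1)$ fixed and $p\ge2$. Then $\kappa$ is of order $p^{-1/2}$, so false repetitions disappear if and only if $p=o(\log^2n)$. Here adding series makes the rule fail.

**Example 2.3 (A well localized break that is not repeated).** Let $\Sigma=I_p$, $p=\lfloor\sqrt n\rfloor$ and $\|\Delta\|^2=n^{-1/2}(\log n)^{3/2}$, and assume (A1). Then $\mathrm{SNR}_n/\log p\to\infty$, which is the stronger condition that Bhattacharjee et al. (2019) use for adaptive inference. Both estimates lie within $o_P(\sqrt n)$ of the break. Nevertheless $b_n\to\infty$, so $P_n\to0$.

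## 3 Application to the Rolling-Window Rule

Take a fixed number of windows, at least two, with consecutive shifts $\delta n$, and suppose that there is no break. The probability that some date is returned twice is at least $P_n$. It is at most the sum of the coincidence probabilities over all pairs of windows. Pairs shifted by $(1-2c^*)n$ or more have no common candidate, and Theorem 2.1 applies to the others. Hence the probability of a false declaration tends to zero if and only if $\kappa\log n\to\infty$.

The study of Bhattacharjee et al. (2019) has $n=104$, $\delta=1/8$ and $p=66$. For this shift $\alpha_*\approx0.19$. With a hypothetical common correlation of $1/2$, one would have $\kappa\log n\approx0.56$. Our constants are not explicit and we have not analysed those data, so these figures are not error rates for the dates reported there. They do indicate that repetition needs to be calibrated before it is treated as evidence of a break.

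## 4 Appendix: The criterion near a candidate date

Rescale the data so that $\sigma_1=1$. Write $\langle a,b\rangle_\Sigma=a'\Sigma b$ and $F=(\operatorname{tr}\Sigma^2)^{1/2}=\sqrt{1+\kappa^2}$. Let $\Gamma_b(s,t)=(s\wedge t)(b-s\vee t)/b$ be the covariance of a bridge on $[0,b]$. Define
$$B_i(s)=\sum_{a_i<t\le s}\eta_t-\frac{s-a_i}{n}\sum_{a_i<t\le a_i+n}\eta_t,\qquad v_i(s)=\Gamma_n(s-a_i,s-a_i),\qquad Z_i(s)=\frac{B_i(s)}{\sqrt{v_i(s)}}.$$
On $\mathcal T_i$ we have $v_i\asymp n$. By the analysis of variance identity, $\hat k_i$ maximizes
$$Q_i(s)=\|\beta_i(s)\Sigma^{-1/2}\Delta+Z_i(s)\|_\Sigma^2,\qquad \beta_i(s)=\Gamma_n(s-a_i,k_0-a_i)/\sqrt{v_i(s)}.$$
Here (A1) is assumed if $\Delta\ne0$. Then $0\le\beta_i\le\sqrt n$, and $\beta_i$ is $Cn^{-1/2}$-Lipschitz on $\mathcal T_i$.

Fix $k\in\mathcal T:=\mathcal T_1\cap\mathcal T_2$, and put $\xi_i=Z_i(k)$ and $\xi=(\xi_1,\xi_2)$. In each coordinate,
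$$\operatorname{Cov}(B_1(s),B_2(k))=\Gamma_n(s,k)-(1+\delta-k/n)\Gamma_n(s,\delta n).$$
Thus $\xi_1,\xi_2$ are standard normal vectors whose coordinatewise correlation $r=r_k>0$ satisfies
$$r^2=(1+\delta)^2\Big\{1-\frac{\delta}{t(1+\delta-t)}\Big\},\qquad t=k/n.$$
Consequently
$$c\le r_k\le1-\delta,\qquad 1-\delta-r_k\asymp\big(k/n-(1+\delta)/2\big)^2.\tag{4.1}$$

Let $\xi_i^*=(\xi_{3-i}-r\xi_i)/\sqrt{1-r^2}$. Gaussian regression gives
$$Z_i(s)=u_i(s)\xi_i+w_i(s)\xi_i^*+R_i(s),$$
where $(R_1,R_2)$ is independent of $\xi$ and has i.i.d. coordinates. For $s=k\pm j\in\mathcal T_i$ and $x=j/n$,
$$0<u_i\le1,\qquad x\le1-u_i^2\le Cx,\qquad -Cx\le w_i\le0,\qquad u_i^2+w_i^2\le1.\tag{4.2}$$
To see this for $i=1$, note that $1-u_1^2=nj/\{(s\vee k)(n-s\wedge k)\}$. Given $B_1(k)$, the covariance of $B_1(s)$ and $B_2(k)$ is zero for $s\ge k$, and equals $-(1+\delta-k/n)\Gamma_k(s,\delta n)\in[-j,0]$ for $s\le k$. This gives the bounds on $w_1$. Time reversal gives the case $i=2$.

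Finally, define
$$\bar Z_i(s)=\beta_i(s)\Sigma^{-1/2}\Delta+u_i(s)\xi_i+w_i(s)\xi_i^*,\qquad g_i=\Sigma\bar Z_i(k),\qquad e_i=g_i/\|g_i\|,$$
$$G=F+\|\Sigma\xi_1\|+\|\Sigma\xi_2\|+\sqrt{n\Delta'\Sigma\Delta},\qquad \Theta=G/\min_i\|g_i\|\ge1.$$
Let $\phi$ be the angle between $e_1$ and $e_2$. The conditional drift is
$$D_i(s):=E[Q_i(s)-Q_i(k)\mid\xi]=\|\bar Z_i(s)\|_\Sigma^2-\|\bar Z_i(k)\|_\Sigma^2+(1-u_i^2-w_i^2)\operatorname{tr}\Sigma.\tag{4.3}$$

## 5 Supplementary material: Proofs

### 5.1 Useful lemmas

The first lemma is the planar case of the heat kernel formula in Bañuelos and Smits (1997).

**Lemma 5.1.** *Brownian motion killed at its exit time $T$ from the wedge $\{0<\arg x<\pi/\lambda\}$ has transition density*
$$\mathsf p_t(x,y)=\frac{2\lambda}{\pi t}e^{-(\|x\|^2+\|y\|^2)/2t}\sum_{l\ge1}I_{l\lambda}\Big(\frac{\|x\|\|y\|}{t}\Big)\sin(l\lambda\arg x)\sin(l\lambda\arg y).$$

The modified Bessel function satisfies $1\le I_b(z)\Gamma(b+1)(z/2)^{-b}\le e^z$. Put $h(x)=\|x\|^\lambda\sin(\lambda\arg x)$. Uniformly in $\lambda\in[1,2]$, it follows that
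$$
\begin{aligned}
t^{1+\lambda/2}\mathsf p_t(x,\sqrt t\,y)&\le C\|x\|^\lambda e^{-\|y\|^2/4}&&\text{if }\|x\|\le\sqrt t,\\
t^{1+\lambda/2}\mathsf p_t(x,\sqrt t\,y)&\to c_\lambda h(x)h(y)e^{-\|y\|^2/2}&&\text{as }t\to\infty.
\end{aligned}\tag{5.1}
$$
The convergence is uniform for bounded $x,y$, and $c_\lambda$ is positive and continuous. In particular, $P_x(T>t)\le C(\|x\|/\sqrt t)^\lambda$ for all $x$ and $t$.

In the next two lemmas, $S$ is a walk from the origin with standard normal steps in dimension at most three. The vectors $e_1,e_2$ are any unit vectors at an angle $\phi\le\pi/2$. Set
$$\lambda=\lambda(\phi)=\frac{\pi}{\pi-\phi},\qquad \psi_N(j)=j^{1/4}+j^{3/4}N^{-1/4},\qquad [S]_N=\sup_{j\ge1}\frac{\|S_j\|}{\sqrt j\,(1+|\log(j/N)|)},$$
$$\mathcal A_N(a)=\{\langle e_i,S_j\rangle\ge a\psi_N(j)\text{ for }i=1,2\text{ and }1\le j\le N\}.$$

**Lemma 5.2.** *The following bounds hold uniformly in $\phi$ and $N\ge1$.*

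*(a) For each $a\ge0$, $P(\mathcal A_N(a))\ge c_aN^{-\lambda/2}$.*

*(b) For $a,t\ge0$ and $N'\ge N$, $P(\mathcal A_N(-a),\,[S]_{N'}\ge t)\le C^{1+a}e^{-ct^2}N^{-\lambda/2}$.*

*(c) Let $S^\pm$ be independent copies of $S$, let $0\le N^\pm\le n$, and put $M=1+[S^+]_n+[S^-]_n$. There is an absolute constant $\epsilon_0>0$ such that, for $a,t\ge0$,*
$$P\big(S^\pm\in\mathcal A_{N^\pm}(-a-\epsilon_0M^2)\text{ for both signs},\ M\ge t\big)\le C^{1+a}e^{-ct^2}\{(1+N^+)(1+N^-)\}^{-\lambda/2}.$$

*Parts (b) and (c) remain true if the angle between $e_1$ and $e_2$ exceeds $\phi$.*

*Proof.* By adding independent coordinates we may assume that the dimension is three. Project $S$ on a plane containing $e_1,e_2$, and embed the projection in a planar Brownian motion $W$. The wedge $\mathcal W=\{x:\min_i\langle e_i,x\rangle>0\}$ has opening $\pi/\lambda$. The point $x_0=(e_1+e_2)/(1+\cos\phi)$ satisfies $\langle e_i,x_0\rangle=1$ and $\|x_0\|\le\sqrt2$.

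(a) Let $\mathcal B=\{\|W_1-2x_0\|\le1,\ W_t\in\mathcal W\text{ for }1\le t\le N\}$. By (5.1), $P(\mathcal B)\asymp N^{-\lambda/2}$.

We claim that $E[\|W_j\|\mid\mathcal B]\le C\sqrt j$ for $j\le N$. For $j>N/2$ this follows directly from (5.1). For $j\le N/2$, the Markov property bounds $E[\|W_j\|;\mathcal B]$ by $CN^{-\lambda/2}$ times the moment of order $1+\lambda$ of the killed motion at time $j$. By (5.1), that moment is at most $C\sqrt j$.

The shift $W_j\mapsto W_j+a\psi_N(j)x_0$ maps $\mathcal B$ into $\mathcal A_N(a)$. The numbers $d_j=\psi_N(j)-\psi_N(j-1)$ are positive and decreasing, and $\sum_{j\le N}d_j^2\le C$. Summation by parts gives
$$E\Big[\big\|\sum_{j\le N}d_j(W_j-W_{j-1})\big\|\ \Big|\ \mathcal B\Big]\le C\sum_{j\le N}d_j(\sqrt j-\sqrt{j-1})\le C.$$
The Gaussian change of measure formula and Jensen's inequality now give $P(\mathcal A_N(a))\ge e^{-Ca-Ca^2}P(\mathcal B)$.

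(b) Write $f(a)=P(\mathcal A_N(a))$. A Brownian bridge of unit length with both endpoints above $b>0$ reaches zero with probability at most $e^{-2b^2}$. Choose $J$ with $2\sum_{j\ge J}e^{-2\sqrt j}\le1/2$. Given $\mathcal A_N(1)$, the motion $W$ then stays in $\mathcal W$ on $[J,N]$ with probability at least $1/2$. For $N\ge2J$ this gives
$$f(1)\le2E\,P_{W_J}(T>N-J)\le CN^{-\lambda/2},$$
and the final bound is trivial for smaller $N$.

The constraints defining $\mathcal A_N(a)$ are linear in $(S,a)$. Since marginals of log-concave functions are log-concave (Prékopa, 1973), so is $f$. Using (a),
$$f(-a)\le f(1)\{f(1)/f(2)\}^{1+a}\le C^{1+a}N^{-\lambda/2}.\tag{5.2}$$
By Slepian's (1962) inequality, $f(-a)$ does not increase when the angle increases. This proves (b) for $t\le1$.

For $t>1$, let $\omega(j)=\sqrt j(1+|\log(j/N')|)$. Put $O_0=\|S_1\|$ and $O_l=\max_{2^{l-1}<j\le2^l}\|S_j-S_{2^{l-1}}\|$. We have $\sum_{l:2^{l-1}<j}\omega(2^l)\le C\omega(j)$, so $[S]_{N'}\ge t$ forces $O_l\ge ct\,\omega(2^l)$ for some $l$. This last event has probability at most
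$$C\exp\{-ct^2(1+|\log(2^l/N')|)^2\},$$
and it is independent of the first $\lfloor2^{l-1}\rfloor$ steps.

Now $\mathcal A_N(-a)\subset\mathcal A_{N_l}(-a)$, where $N_l=N\wedge\lfloor2^{l-1}\rfloor$. By (5.2), the larger event has probability at most $C^{1+a}N^{-\lambda/2}(1+N'/2^l)$. Multiplying the two bounds and summing over $l$ proves (b). The same sum without the wedge event shows that $[S]_{N'}$ is bounded in probability, uniformly in $N'$.

(c) On $\{l\le M<l+1\}$, one of $[S^\pm]_n$ is at least $(l-1)/2$. Apply (b) to both walks, with $a+\epsilon_0(l+1)^2$ in place of $a$, and sum over $l\ge\lfloor t\rfloor$. For small $\epsilon_0$ the Gaussian factor dominates. ∎

**Lemma 5.3.** *Let $N\to\infty$, $\phi\to0$ and $a\to0$ along any sequence. Let $\chi_N:[0,1]\to\mathbb R$ be uniformly Lipschitz, with $\chi_N(0)=0$ and $\chi_N\to\chi$ uniformly. Then*
$$f_N(a):=N^{\lambda(\phi)/2}P\big(\min_i\langle e_i,S_j\rangle\ge\sqrt N\chi_N(j/N)+a\psi_N(j),\ 1\le j\le N\big)$$
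*converges to a positive finite limit that depends only on $\chi$.*

*Proof.* Here constants may depend on the Lipschitz bound. We have $|\sqrt N\chi_N(j/N)|\le C\psi_N(j)$. By Lemma 5.2, the concave functions $\log f_N$ are uniformly bounded on $[-2,2]$. Hence the $f_N$ are uniformly Lipschitz on $[-1,1]$, and we may take $a=0$.

Replacing $\chi_N(t)$ by $\chi_N(t\vee\epsilon)-\chi_N(\epsilon)$ moves the boundary by at most $C\epsilon^{1/4}\psi_N$. It therefore changes $f_N(0)$ by at most $C\epsilon^{1/4}$. So we may also assume that $\chi_N=0$ on $[0,\epsilon]$.

Let $N_1=\lfloor\epsilon N\rfloor$. Define $f_{N,J}$ as $f_N(0)$, with the added requirement that $W_t\in\mathcal W$ for all real $t\in[J,N_1]$. For $b\in(0,1)$, the bridge estimate used above gives
$$0\le f_N(0)-f_{N,J}\le f_N(0)-f_N(b)+2f_N(b)\sum_{j\ge J}e^{-2b^2\sqrt j}.$$
This is uniformly small if we choose first $b$ small and then $J$ large. It remains to treat $f_{N,J}$ for fixed $J$.

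Keep $e_1$ fixed, so that $e_2\to e_1$, and put $t=N_1-J$. Then
$$f_{N,J}=(N/t)^{\lambda/2}E\Big[I(W_1,\dots,W_J\in\mathcal W)\int t^{1+\lambda/2}\mathsf p_t(W_J,\sqrt t\,y)\,\Upsilon_N(y)\,dy\Big],$$
where $\Upsilon_N(y)$ is the probability of the constraints after time $N_1$, given $W_{N_1}=\sqrt t\,y$. By Donsker's theorem, $\Upsilon_N(y)$ converges for almost every $y$. Its limit is the probability that a linear Brownian motion, started from $\sqrt\epsilon\langle e_1,y\rangle$ at time $\epsilon$, stays above $\chi$ until time $1$.

The event $\|W_J\|>\sqrt t$ is exponentially unlikely. By (5.1) and dominated convergence, $f_{N,J}$ therefore has a limit that depends only on $(\chi,\epsilon,J)$. Positivity of the limit of $f_N$ follows from Lemma 5.2(a). ∎

We return to the notation of Section 4, and write
$$Y_i(s)=\frac{\sqrt{v_i(k)}}{2\|g_i\|}\{Q_i(s)-Q_i(k)\}.$$
Let $\Pi$ be the projection on the span of $\Sigma\xi_1$, $\Sigma\xi_2$ and $\Sigma^{1/2}\Delta$, and let $\Pi^\perp=I_p-\Pi$.

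**Lemma 5.4.** *The variables $(\xi,R_1,R_2)$ can be realized together with walks $S^\pm$ and a function $H\ge1$ of $(\xi,R_1,R_2)$ so that the following holds. Given $\xi$, the objects $H,S^+,S^-$ are independent, $S^\pm$ are standard Gaussian walks in the range of $\Pi$, and $E[H^8\mid\xi]\le C$. With $M=1+[S^+]_n+[S^-]_n$, for all $s=k\pm j\in\mathcal T_i$,*
$$\big\|\Pi R_i(s)+S_j^\pm/\sqrt{v_i(k)}\big\|\le CMj/n,\tag{5.3}$$
$$\Big|Y_i(s)+\langle e_i,S_j^\pm\rangle-\frac{\sqrt{v_i(k)}}{2\|g_i\|}D_i(s)\Big|\le C\Theta HM^2j^{3/4}n^{-1/4}.\tag{5.4}$$

*Proof.* Since $(R_1,R_2)$ is independent of $\xi$, we may compute it from an independent noise sequence $(\tilde\eta_t)_{t\in\mathbb Z}$. Thus $R_i=\tilde Z_i-u_i\tilde\xi_i-w_i\tilde\xi_i^*$. Put
$$S_j^+=-\Pi(\tilde\eta_{k+1}+\dots+\tilde\eta_{k+j}),\qquad S_j^-=\Pi(\tilde\eta_k+\dots+\tilde\eta_{k-j+1}).$$
For $x=j/n\le1$ we have $\|S_j^\pm\|\le CM\sqrt n\,x^{3/8}$. Hence $\Pi\tilde Z_i(s)$ and $\Pi\tilde\xi_i^*$ are $O(M)$, and
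$$\Pi\{\tilde B_i(s)-\tilde B_i(k)\}=-S_j^\pm+O(M\sqrt n\,x).$$
Since $v_i(s)/v_i(k)=1+O(x)$, (4.2) gives (5.3). In particular $\|\Pi R_i(s)\|\le CMx^{3/8}$.

Let $V_i(s)$ be $\|\Pi^\perp R_i(s)\|_\Sigma^2$ minus its conditional mean given $\xi$. Define $H$ as the least number not below $1$ such that, for all $i$ and $s$,
$$\|\Pi\Sigma\Pi^\perp R_i(s)\|\le Hx^{3/8},\qquad |V_i(s)|\le HFx^{3/4}.$$
Given $\xi$, it depends only on the $\Pi^\perp\tilde\eta_t$, so it is independent of $S^\pm$.

Each coordinate of $R_i(s)-R_i(s')$ has variance at most $C|s-s'|/n$, and $R_i(k)=0$. Diagonalizing $\Pi^\perp\Sigma\Pi^\perp$, we obtain on the range $x\le2^{-l}$ that
$$\operatorname{Var}(V_i(s)-V_i(s')\mid\xi)\le CF^22^{-l}|s-s'|/n.$$
The $L^8$ and $L^2$ norms of Gaussian polynomials of degree at most two are comparable. By Kolmogorov's chaining inequality, the maxima of $|V_i|$ and $\|\Pi\Sigma\Pi^\perp R_i\|$ on this range have conditional $L^8$ norms at most $CF2^{-l}$ and $C2^{-l/2}$, respectively. Summing over dyadic ranges gives $E[H^8\mid\xi]\le C$.

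Finally,
$$Q_i(s)-Q_i(k)-D_i(s)=2\langle\Sigma\bar Z_i(s),\Pi R_i(s)\rangle+\big\{\|R_i(s)\|_\Sigma^2-E\|R_i(s)\|_\Sigma^2\big\}.$$
Since $\|\Sigma\bar Z_i(s)-g_i\|\le CGx$, the first term is $-2\langle g_i,S_j^\pm\rangle/\sqrt{v_i(k)}+O(GMx)$. Splitting $R_i=\Pi R_i+\Pi^\perp R_i$ bounds the term in braces by $C(M^2+MH+HF)x^{3/4}$. This proves (5.4). ∎

Let $\mathcal E_k=\{\hat k_1=\hat k_2=k\}$, and let $l_k$ be one plus the distance from $k$ to the nearer end of $\mathcal T$. Put
$$U=1+F^{-1}\max_{i,i'}\big|\langle\xi_i,\xi_{i'}\rangle_\Sigma-E\langle\xi_i,\xi_{i'}\rangle_\Sigma\big|.$$

**Lemma 5.5.** *Suppose $\Delta=0$.*

*(a) For any $\bar\phi\le\pi/2$, with $\lambda=\lambda(\phi\wedge\bar\phi)$,*
$$P(\mathcal E_k\mid\xi)\le C(n/l_k)^{\lambda/2}(\Theta^4U^2/n)^\lambda.$$
*If $\Sigma=I_p$, the factor $\Theta^4$ can be omitted.*

*(b) There is a constant $V_0$ with the following property. Suppose that $\phi\le\pi/2$, $\Theta\le4$ and $V_0\le V\le\sqrt n$, and that for $i=1,2$*
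$$\langle\xi_i,\xi_i^*\rangle_\Sigma\ge0,\qquad \|\xi_i\|_\Sigma^2-\max(\operatorname{tr}\Sigma,\|\xi_i^*\|_\Sigma^2)\ge V\|g_i\|.\tag{5.5}$$
*Then $P(\mathcal E_k\mid\xi)\ge c(V^2/n)^{\lambda(\phi)}$.*

*Proof.* By (4.3),
$$D_i=-(1-u_i^2)\|\xi_i\|_\Sigma^2+2u_iw_i\langle\xi_i,\xi_i^*\rangle_\Sigma+w_i^2\|\xi_i^*\|_\Sigma^2+(1-u_i^2-w_i^2)\operatorname{tr}\Sigma.\tag{5.6}$$

(a) From (4.2) and (5.6), $|D_i|\le CFUx$. Take $N=\lfloor\epsilon n/(\Theta^4H^4U^2)\rfloor$, and let $N^\pm$ be the smaller of $N$ and the distance from $k$ to the corresponding end of $\mathcal T$. On $\mathcal E_k$ all the $Y_i(s)$ are nonpositive. If $\epsilon$ is a small enough constant, (5.4) then forces $S^\pm\in\mathcal A_{N^\pm}(-\epsilon_0M^2)$. Also $(1+N^+)(1+N^-)\ge c(1+N)^2l_k/n$. Apply Lemma 5.2(c) given $(\xi,H)$, and integrate over $H$.

Now let $\Sigma=I_p$. If both $\|\xi_i\|^2$ lie in $[p/2,2p]$, then $\Theta\le C$. Otherwise $U\ge\sqrt p/2$, and hence $\|\xi_i\|^2\le p+\sqrt p\,U\le CU^2$. On $\mathcal E_k$ we have $\langle e_i,Z_i(s)-\xi_i\rangle\le0$. By (4.2) and (5.3), this implies $\langle e_i,S_j^\pm\rangle\ge-C(U+M)j/\sqrt n$. Apply Lemma 5.2(c) as before, now with $N=\lfloor n/U^2\rfloor$ and a constant $a$.

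(b) By (4.2), (5.5) and (5.6), $D_i\le-xV\|g_i\|$. Let $N=\lceil An/V^2\rceil$, where $A\ge1$ and $V_0$ are chosen below so that $N\le n$. By Lemma 5.2(a,b), there are constants $M_0,H_0$ such that the event
$$H\le H_0,\qquad S^\pm\in\mathcal A_N(1),\qquad [S^\pm]_N\vee[S^\pm]_n\le M_0$$
has conditional probability at least $cN^{-\lambda(\phi)}$. On this event,
$$Y_i(k\pm j)\le-\langle e_i,S_j^\pm\rangle-c\sqrt A\,j/\sqrt N+C_1j^{3/4}n^{-1/4},$$
where $C_1\ge1$ does not depend on $A$ or $V$.

Choose $A$ with $c\sqrt A>2M_0+1$, and then $V_0$ so large that $N\le n/C_1^4$. For $j\le N$, the first term outweighs the last. For $j>N$, we have $\|S_j^\pm\|\le2M_0j/\sqrt N$, and the middle term outweighs the other two. Thus $Y_i(s)<0$ for all $s\ne k$, and $\mathcal E_k$ occurs. ∎

### 5.2 Proof of Theorem 2.1

By rotation we may assume that $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$.

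**Lower bound.** Let $\kappa\le1$, and let $K$ be a large constant. Consider the event on which:

- the first coordinates of $\xi_1$ and $\xi_2$ lie in $[K,K+1]$;
- the contribution of the other coordinates to each $\langle\xi_i,\xi_{i'}\rangle_\Sigma$ is within $C$ of its mean;
- their contribution to each $g_i$ has norm at most $C\kappa$.

By independence and Chebyshev's inequality, this event has probability at least $c_K>0$. On it,
$$\|\xi_i\|_\Sigma^2=\operatorname{tr}\Sigma+K^2+O(K),\qquad \|\xi_i^*\|_\Sigma^2=\operatorname{tr}\Sigma+\tfrac{1-r}{1+r}K^2+O(K),$$
$$\langle\xi_i,\xi_i^*\rangle_\Sigma=\sqrt{\tfrac{1-r}{1+r}}\,K^2+O(K),\qquad \|g_i\|=K+O(1),\qquad \phi\le C\kappa/K.$$
For large $K$, Lemma 5.5(b) applies with $V=V_0$, and $\lambda(\phi)\le1+\kappa$. Hence $P(\mathcal E_k)\ge cn^{-1-\kappa}$, and summing over $k$ gives $P_n\ge cn^{-\kappa}$. In particular, $P_n$ does not tend to zero if $\kappa\log n$ is bounded along a subsequence.

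**Upper bound.** We first show that, for $0<\epsilon\le1/2$,
$$P(\|\Sigma Z_i(\hat k_i)\|\le\epsilon F)\le\min(\epsilon F,C/F)\le C\sqrt\epsilon.\tag{5.7}$$
Let $s_0$ maximize the contribution of coordinates $2,\dots,p$ to $Q_i$. The first coordinate of $Z_i$ is at least as large in absolute value at $\hat k_i$ as at $s_0$. At $s_0$ it is standard normal, which gives the bound $\epsilon F$. The chaining argument of Lemma 5.4 gives $E\max_s|\|\Sigma Z_i(s)\|^2-F^2|\le C(\operatorname{tr}\Sigma^4)^{1/2}\le CF$, and hence the bound $C/F$.

The variables $G/F$ and $U$ have bounded moments of every order, and $\sum_k(n/l_k)^{3/4}\le Cn$. Apply Lemma 5.5(a) with $\bar\phi=\pi/3$ on the event $\min_i\|g_i\|>\epsilon F$. With (5.7) and the Cauchy–Schwarz inequality, we obtain
$$P_n\le C\sqrt\epsilon+C\epsilon^{-6}\max_k\big(E\,n^{-2(\phi\wedge\pi/3)/\pi}\big)^{1/2}.\tag{5.8}$$

The variable $\|g_1\|^2\|g_2\|^2\sin^2\phi$ is a nonnegative Gaussian polynomial of degree four. Its mean is $(1-r^2)(F^4-\operatorname{tr}\Sigma^4)\ge cF^2\kappa^2$. Such a polynomial is below $t$ times its mean with probability at most $Ct^{1/4}$, in any dimension (Carbery and Wright, 2001). Since $\|g_i\|=O_P(F)$, it follows that $\kappa/(F\phi)=O_P(1)$, uniformly in $k$.

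If $\kappa\log n\to\infty$, then $(\kappa/F)\log n\to\infty$, so $\phi\log n\to\infty$ in probability. Let $n\to\infty$ and then $\epsilon\to0$ in (5.8). ∎

### 5.3 Proof of Theorem 2.2

Write $L=\log n$, $\rho=\cos\phi=\tanh z$, $r=\tanh\zeta_k$ and
$$\theta=\tanh(z-\zeta_k)=\frac{\rho-r}{1-r\rho}.$$
Then $\lambda(\phi)=1+\alpha(z)$. By (4.1), the $\zeta_k$ lie in a fixed compact subinterval of $(0,\zeta_*]$. The variable $\zeta$ below ranges over this interval.

**Step 1: the law of the angle.** Following Fisher (1915), change variables in the Wishart density by writing
$$\big(\|\xi_1\|^2,\ \|\xi_2\|^2,\ \langle\xi_1,\xi_2\rangle\big)=\frac{(1-r^2)\,\Xi}{\cosh y-r\rho}\,(e^y,e^{-y},\rho).\tag{5.9}$$
Then $\Xi$ has the Gamma$(p,1)$ law and is independent of $(y,\rho)$. The pair $(y,\rho)$ has density proportional to $(1-\rho^2)^{(p-3)/2}(\cosh y-r\rho)^{-p}$. Also $\|\xi_i\|^2+\|\xi_i^*\|^2=2\Xi$.

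Since $\delta\le1-r\rho\le2$, we have $\int(\cosh y-r\rho)^{-p}dy\asymp p^{-1/2}(1-r\rho)^{-p}$. It follows that the density of $z$ is
$$\asymp\sqrt p\,\cosh^{1-p}(z-\zeta_k).$$
Given $z$, the variable $\sqrt p\,|y|$ has bounded fourth moment, and it is below any fixed $\epsilon>0$ with probability at least $c_\epsilon$.

The multipliers of $\Xi$ in (5.9) are bounded Lipschitz functions of $(y,\rho)$, and they equal $(1,1,r)$ at $(0,r)$. Hence $U\le C(1+|\Xi-p|/\sqrt p+\sqrt p|y|+\sqrt p|\theta|)$, and
$$E[U^4\mid z]\le C(1+p\theta^2)^2.\tag{5.10}$$

**Step 2: a Laplace estimate.** For $z\ge\zeta$, define
$$f_\zeta(z)=L\alpha(z)+(p-1)\log\cosh(z-\zeta),\qquad \Omega_\zeta(z)=\{1+p\tanh^2(z-\zeta)\}^{1+\alpha(z)}.$$
Since $\alpha=\phi/(\pi-\phi)$ and $d\phi/dz=-\sin\phi$, each of $\alpha$, $-\alpha'$ and $\alpha''$ is $\asymp e^{-z}$ on $z\ge0$. So $f_\zeta$ is strictly convex. Its minimum $\Lambda(\zeta)$ is attained at the solution $z(\zeta)>\zeta$ of
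$$L|\alpha'(z)|=(p-1)\tanh(z-\zeta).$$
Considering separately the cases $z(\zeta)-\zeta\le1$ and $z(\zeta)-\zeta>1$, we find that both sides are $\asymp q$. We also find that $f_\zeta''\asymp p$ within any fixed distance of $z(\zeta)$.

Put $b=\sqrt p\,|z-z(\zeta)|$. By convexity,
$$f_\zeta(z)\ge\Lambda(\zeta)+cb-C\ \text{ for all }z\ge\zeta,\qquad f_\zeta(z)\le\Lambda(\zeta)+C_K\ \text{ if }b\le K+1.$$
Between $z(\zeta)$ and $z$, the base of $\Omega_\zeta$ changes by a factor of at most $(1+b)^2$. Its exponent changes by at most $\min(1,Cb/\sqrt p)$. Treating $b\le p^{1/4}$ and $b>p^{1/4}$ separately gives
$$c(1+b)^{-8}\le\Omega_\zeta(z)/\Omega_\zeta(z(\zeta))\le C(1+b)^8.$$
Therefore
$$\sqrt p\int\Omega_\zeta(z)e^{-f_\zeta(z)}dz\asymp\Psi(\zeta):=(1+q^2/p)^{1+\alpha(z(\zeta))}e^{-\Lambda(\zeta)}.\tag{5.11}$$
This holds for the integral over $z\ge\zeta$. With constants depending on $K$, it also holds for the integral over $K\le\sqrt p(z-z(\zeta))\le K+1$.

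**Step 3: one date.** Apply Lemma 5.5(a) with $\bar\phi=\arccos r_k$. By (4.1), the resulting exponent is at most a constant $\bar\lambda<2$. The region $z<\zeta_k$ contributes at most $C(n/l_k)^{\bar\lambda/2}e^{-L\alpha(\zeta_k)}$ to $nP(\mathcal E_k)$, and $e^{-L\alpha(\zeta_k)}\le\Psi(\zeta_k)$. For $z\ge\zeta_k$ use (5.10) and (5.11). This gives
$$nP(\mathcal E_k)\le C(n/l_k)^{\bar\lambda/2}\Psi(\zeta_k).\tag{5.12}$$

For the lower bound, take $K\ge1$ and restrict to the event
$$K\le\sqrt p\,(z-z(\zeta_k))\le K+1,\qquad |y|\le\epsilon/\sqrt p,\qquad \Xi\ge p+K.$$
Given $z$, the last two conditions have probability at least $c_{K,\epsilon}$. On this event $\theta\ge\frac12\min(1,K/\sqrt p)$, so $|y|\le2\epsilon\theta$.

Note that $(1-r^2)/(1-r\rho)=1+r\theta$ and $\rho-r\ge\delta\theta$. For a small constant $\epsilon$, (5.9) therefore gives
$$\|\xi_i\|^2\ge(1+r\theta/2)\Xi,\qquad \langle\xi_i,\xi_i^*\rangle\ge0,\qquad \max(p,\|\xi_i^*\|^2)\le\Xi,\qquad \Theta\le4.$$
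Thus (5.5) holds with $V=c\theta\sqrt{p+K}\ge c'\sqrt K$, which exceeds $V_0$ for a large constant $K$. Moreover $V^2\asymp1+p\theta^2\le Cq$, so $V\le\sqrt n$. Lemma 5.5(b) and (5.11) give
$$nP(\mathcal E_k)\ge c\Psi(\zeta_k).\tag{5.13}$$

**Step 4: summation.** Differentiation gives $-\Lambda'(\zeta)=(p-1)\tanh(z(\zeta)-\zeta)\asymp q$ and $0\le z'(\zeta)\le1$. Between $\zeta$ and $\zeta_*$, the first factor of $\Psi$ changes by a factor of at most $(1+q)^{C(\zeta_*-\zeta)}$. Hence
$$ce^{-Cq(\zeta_*-\zeta)}\le\Psi(\zeta)/\Psi(\zeta_*)\le Ce^{-cq(\zeta_*-\zeta)}.$$
By (4.1), $\zeta_*-\zeta_k\asymp(k/n-(1+\delta)/2)^2$. Now sum (5.12) and (5.13) over $k$. The middle half of $\mathcal T$ contributes $\asymp q^{-1/2}\Psi(\zeta_*)$ to $P_n$. The rest contributes at most $Ce^{-cq}\Psi(\zeta_*)$, since $\bar\lambda/2<1$. This proves the main assertion.

For fixed $p$, we have $z_*=\log L+O(1)$ and $\Lambda=(p-1)\log L+O(1)$, which gives (a). In (b), the prefactor is $n^{o(1)}$ and $\Lambda/L$ converges to the stated minimum. If $p\ge L^2$, then $z_*-\zeta_*\le CL/p$. Hence $\Lambda=L\alpha(\zeta_*)+O(1)=L\alpha_*+O(1)$, which gives (c). ∎

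### 5.4 Proof of Theorem 2.3

Constants may now depend on the bound in (A2). Put $\epsilon_n=\mathrm{SNR}_n^{-1/2}$. Then $m\asymp\|\Delta\|^{-2}$ and $m/n\le C\epsilon_n^2$.

**Step 1: expansion and localization.** Fix $K$, and let $\mathcal I=\{s\in\mathbb Z:|s-k_0|\le Km\}$. For large $n$ this set lies in $\mathcal T$. For $k\in\mathcal I$, the event
$$\mathcal G_k=\{\|\xi_1\|+\|\xi_2\|\le\sqrt{\epsilon_nn}\,\|\Delta\|,\ \ H\le\epsilon_n^{-1/4}\}$$
has probability tending to one, uniformly in $k$. On it,
$$\|g_i\|=(1+o(1))\sqrt{v_i(k)\Delta'\Sigma\Delta},\qquad \Theta\le C,\qquad \phi=o(1).$$
By (4.2) and (4.3), we also have $D_i(s)=\|\Delta\|^2\{\beta_i^2(s)-\beta_i^2(k)+O(\sqrt{\epsilon_n})j\}$. Thus (5.4) becomes
$$Y_i(s)=-\langle e_i,S_j^\pm\rangle+\frac{\beta_i^2(s)-\beta_i^2(k)+o(1)j}{2\sqrt m}+o(1)M^2j^{3/4}m^{-1/4}.\tag{5.14}$$
The $o(1)$ terms have deterministic bounds, uniform in $k\in\mathcal I$ and $s\in\mathcal T_i$. A direct calculation gives
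$$\beta_i^2(k_0)-\beta_i^2(s)=|s-k_0|\times\begin{cases}(k_0-a_i)/(s-a_i),&s\ge k_0,\\ (a_i+n-k_0)/(a_i+n-s),&s\le k_0.\end{cases}\tag{5.15}$$

Take $k=k_0$. The drift in (5.14) is then at most $-cj/\sqrt m$. By the Hájek–Rényi inequality, $P(\sup_{j>Km}\|S_j^\pm\|/j\ge c/(2\sqrt m))\le C/K$. Since $M=O_P(1)$,
$$\limsup_nP(\hat k_i\notin\mathcal I)\le C/K.\tag{5.16}$$

By passing to subsequences, we may assume that $m$ converges in $[0,\infty]$. If $m\to0$, then (5.16) gives $P_n\to1$. If the limit is positive and finite, apply (5.14) at $k=k_0$. On any fixed range of $s-k_0$, the processes $Y_1$ and $Y_2$ converge jointly to the same Gaussian walk with drift. This walk has no ties, so again $P_n\to1$. Both cases agree with the theorem, because $\Phi_n\to0$ in probability. From now on $m\to\infty$.

**Step 2: one date.** Let $\tilde k_i$ maximize $Q_i$ over $\mathcal I$, and let $N^\pm$ be the distances from $k$ to the ends of $\mathcal I$. For unit vectors at angle $\phi$, let $\pi_k(\phi,a)$ be the probability that, for both signs,
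$$\min_i\langle e_i,S_j^\pm\rangle\ge-\frac{|k\pm j-k_0|-|k-k_0|}{2\sqrt m}+a\psi_{N^\pm}(j),\qquad1\le j\le N^\pm.\tag{5.17}$$
Fix $\epsilon>0$ and suppose that $|k-k_0|\le(K-\epsilon)m$. In this step constants may depend on $K$ and $\epsilon$. Apply Lemma 5.3 to each sign, along subsequences on which $(k-k_0)/m$ converges. Uniformly in such $k$, as $\phi,a\to0$,
$$\pi_k(\phi,a)=(1+o(1))\,m^{1-\lambda(\phi)}\pi_k(0,0),\qquad \pi_k(0,0)\asymp m^{-1}.\tag{5.18}$$

For $s\in\mathcal I$, (5.15) gives $\beta_i^2(s)-\beta_i^2(k)=|k-k_0|-|s-k_0|+o(1)j$. Fix $t\ge1$. By (5.14), on $\mathcal G_k\cap\{M\le t\}$ the event $\{\tilde k_1=\tilde k_2=k\}$ lies between the events (5.17) with $a=\pm o(1)t^2$.

On $\mathcal G_k\cap\{M>t\}$, each of these three events implies $S^\pm\in\mathcal A_{N^\pm}(-C-\epsilon_0M^2)$. By Lemma 5.2(c), this part has conditional probability at most $Ce^{-ct^2}m^{-\lambda(\phi)}$. Let $n\to\infty$ and then $t\to\infty$. By (5.18), uniformly on $\mathcal G_k$,
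$$P(\tilde k_1=\tilde k_2=k\mid\xi,H)=(1+o(1))\,m^{1-\lambda(\phi)}\pi_k(0,0).\tag{5.19}$$
The same argument for the first window alone gives
$$P(\tilde k_1=k\mid\xi,H)=(1+o(1))\,\pi_k(0,0).\tag{5.20}$$

**Step 3: the angle.** We have $g_i/\beta_i(k)=\Sigma^{1/2}\Delta+\Sigma\xi_i/\beta_i(k)$, and the second term is $O_P(\epsilon_n)$ relative to the first. Hence
$$\phi=\frac{\|\Pi_\Delta^\perp\Sigma\{\xi_1/\beta_1(k)-\xi_2/\beta_2(k)\}\|}{\sqrt{\Delta'\Sigma\Delta}}+O_P(\epsilon_n^2).$$
The vector in braces has i.i.d. centered normal coordinates. Their variance is asymptotic to
$$\frac1n\Big\{\frac1{\tau(1-\tau)}+\frac1{(\tau-\delta)(1+\delta-\tau)}-\frac{2(1+\delta)}{\tau(1+\delta-\tau)}\Big\}=\frac\nu n.$$

For $p\ge2$, (A2) shows that $\Phi_n/\epsilon_n$ is bounded away from zero and infinity in probability. We can therefore write $\phi=\Phi_n(1+o_P(1))$. For $p=1$, both $\phi$ and $\Phi_n$ vanish on $\mathcal G_k$. Since $\sup_{y\ge0}|e^{-(1+b)y}-e^{-y}|\to0$ as $b\to0$, we obtain, uniformly in $k\in\mathcal I$,
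$$E[m^{1-\lambda(\phi)};\mathcal G_k]=E[m^{-\Phi_n/\pi}]+o(1).\tag{5.21}$$

**Step 4: summation.** The numbers $\pi_k(0,0)$, $k\in\mathcal I$, form the law of the maximizer over $\mathcal I$ of a standard Gaussian walk minus $|s-k_0|/(2\sqrt m)$. Brownian motion minus $|t|/2$ almost surely does not attain its maximum over $[-K,K]$ at an endpoint. By Donsker's theorem, the dates with $|k-k_0|>(K-\epsilon)m$ thus have total mass at most $\omega_\epsilon+o(1)$, where $\omega_\epsilon\to0$ as $\epsilon\to0$.

By (5.20), the disjoint events $\{\tilde k_1=k\}\cap\mathcal G_k$ for the remaining dates have total probability at least $1-\omega_\epsilon-o(1)$. Summing (5.19) over these dates and using (5.21),
$$\big|P(\tilde k_1=\tilde k_2)-E[m^{-\Phi_n/\pi}]\big|\le2\omega_\epsilon+o(1).$$
Let $\epsilon\to0$, and then let $K\to\infty$ using (5.16). This proves the formula for $P_n$.

Finally, $\Phi_n\log(m\vee1)=b_n\Phi_n/\epsilon_n$. The bounds on $\Phi_n/\epsilon_n$ in Step 3 give (a), (b) and the first part of (c). If $\Sigma=I_p$ and $p\to\infty$, then $\Phi_n/\epsilon_n\to\sqrt\nu$ in probability, which gives the last assertion. ∎
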